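\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\KL}[2]{D_{KL}\left(#1\,\|\,#2\right)}

\title[Discriminative Learning of Bayesian Network Classifiers]{A Dichotomy for Discriminative Parameter Learning in Bayesian Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bayesian network classifier, conditional likelihood, un-normalized potentials, local maxima, hardness of approximation}
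\subjclass[2020]{68Q32, 68Q17, 62H22, 62H30, 90C26}

\begin{document}

\begin{abstract}
Bayesian network classifiers are often trained by maximizing the conditional likelihood of the class given the features. Under a graph condition of Wettig et al.\ (2003), the normalization of the probability tables can be dropped and training becomes a convex problem. Two questions have remained open since then: whether the condition is necessary for the absence of non-global local maxima, and whether training is NP-hard when the data are complete. We answer both in the affirmative. Every graph that violates the condition has a non-global local maximum at strictly positive parameters, for suitable data and sufficiently many classes. With two classes no such point exists, but for every choice of state spaces there are data for which ascent paths are trapped at a suboptimal value. For each fixed graph that violates the condition, training on complete data is NP-hard when the state spaces are part of the input. If the graph is part of the input, a constant gap in the average log-likelihood is NP-hard to detect, already for binary variables and at most two feature parents per node.
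\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
Probabilistic classifiers are commonly built from a model of the joint distribution of a class and its features. Bayesian networks are a standard choice, since they are interpretable and can encode known dependencies. Examples include naive Bayes, its tree-augmented version \cite{FGG}, and the $k$-dependence classifiers \cite{Sahami}. For complete data, the joint likelihood of such a model is maximized by counting. When the network is misspecified, however, the resulting parameters can predict the class poorly.

This paper concerns \emph{discriminative parameter learning}, in which the graph is given and the tables are chosen to maximize the conditional likelihood of the class. The approach often improves prediction \cite{GZ,GSSZ,PB,Zaidi}. It has no closed-form solution, so local search is used in practice.

The obstacle is normalization. The conditional log-likelihood is concave in the logarithms of the table entries, but the requirement that each distribution sums to one is not a convex constraint in these coordinates. We determine exactly for which graphs this constraint is harmless.

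\subsection{State of the art}
Friedman, Geiger and Goldszmidt \cite{FGG} pointed out that the conditional likelihood does not decompose over the nodes. Greiner et al.\ \cite{GZ,GSSZ} proposed a gradient method and proved that the problem is NP-hard for samples with missing values. The complexity for complete samples is left open in \cite{GSSZ}.

Wettig et al.\ \cite{Wettig} and Roos et al.\ \cite{Roos} found a graph condition under which the conditional model is a logistic regression model, so that every local maximum is global. The condition holds for naive Bayes and tree-augmented naive Bayes. They showed by example that the conditional likelihood can be multimodal without it, and left open whether this happens for \emph{every} graph that violates it.

The same constraint complicates maximum margin training, where Guo, Wilkinson and Schuurmans \cite{Guo} obtain exact solutions for a range of graphs and approximate ones in general. Zaidi et al.\ \cite{Zaidi} study parametrizations that speed up discriminative training. The decision functions that a network can represent are investigated in \cite{LZ,Varando}. To our knowledge, neither of the two questions above has been answered.

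\subsection{The problem setting}
Let $G$ be a directed acyclic graph on a class $Y$ and features $X_1,\dots,X_d$, numbered in topological order. The state spaces $\Y$ and $\X_k$ are finite and contain the states $0$ and $1$. We put $\X=\prod_k\X_k$. Let $C\subset\{1,\dots,d\}$ index the children of $Y$, and let $C_0=C\cup\{0\}$. For $k\in C$, let $U_k$ index the feature parents of $X_k$ and put $F_k=U_k\cup\{k\}$. The set $F_0$ indexes the parents of $Y$.

Only the tables of $Y$ and of its children affect the conditional distribution of $Y$. We denote by $\Theta$ the set of all such tables with strictly positive entries. A parameter $\theta\in\Theta$ defines the potential
\[
 f_\theta(x,y)=\log\theta_0(y\mid x_{F_0})+\sum_{k\in C}\log\theta_k(x_k\mid x_{U_k},y).
\]
Any potential $f:\X\times\Y\to\R$ defines a classifier by
\[
 p_f(y\mid x)=\frac{e^{f(x,y)}}{Z_f(x)},\qquad Z_f(x)=\sum_y e^{f(x,y)},
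\]
and we abbreviate $p_\theta=p_{f_\theta}$.

A \emph{data set} is a list of $n$ complete examples $(x,y)$. Its counts are $n(x,y)$ and $n(x)=\sum_y n(x,y)$, and $\hat p(y\mid x)=n(x,y)/n(x)$ whenever $n(x)>0$. We study
\begin{equation}\label{eq:objective}
 \Phi(f)=\sum_x n(x)\KL{\hat p(\cdot\mid x)}{p_f(\cdot\mid x)},\qquad R(\theta)=\Phi(f_\theta),\qquad R^*=\inf_\Theta R .
\end{equation}
The conditional log-likelihood equals $-R(\theta)-H$, where $H=-\sum_{x,y}n(x,y)\log\hat p(y\mid x)$ depends only on the data. Its local maximizers are therefore the local minimizers of $R$. In statements on complexity, the input size is the length of the data list plus the number of table entries.

\subsection{Our contribution}
The condition of \cite{Wettig,Roos} is recalled as Assumption~\ref{ass} below. We show that it is the exact boundary for both local search and polynomial-time computation.
\begin{itemize}
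 \item Theorem~\ref{thm:local} shows that the condition is necessary. If $G$ violates it and there are enough classes, then some data set has a non-global local maximum in $\Theta$.
 \item Theorem~\ref{thm:few} shows that some requirement on the number of classes is needed. With two classes, every local maximum in $\Theta$ is global, whatever the graph.
 \item Theorem~\ref{thm:trap} shows that this does not rescue local search. If $G$ violates the condition, then for all state spaces there are data and starting points from which no ascent path approaches the optimal value.
 \item Theorem~\ref{thm:binary} settles the complexity for complete data. For binary $2$-dependence classifiers it is NP-hard to distinguish $R^*=0$ from $R^*>10^{-5}n$.
 \item Theorem~\ref{thm:fixed} shows that each single graph violating the condition is already hard. When the state spaces are part of the input, $R^*$ is NP-hard to approximate within any constant factor.
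\end{itemize}

Section~\ref{s:main} introduces the convex problem over un-normalized potentials and isolates the constraint that remains when the condition fails. Section~\ref{s:landscape} treats local maxima, Section~\ref{s:complexity} treats complexity, and Section~\ref{s:conclusions} concludes. The longer proofs are in the appendices.

\section{Un-normalized potentials and main properties}\label{s:main}
We first state the graph condition and recall why it makes the problem convex. We then derive an identity that is available whenever the condition fails.

\subsection{Assumptions}
\begin{definition}
A child $k\in C$ is \emph{covered} if $U_k\subset F_i$ for some $i\in C_0$ with $i<k$.
\end{definition}

\begin{assumption}\label{ass}
Every child of $Y$ is covered.
\end{assumption}

\begin{remark}
In \cite{Wettig} the covering node is required to be a parent of $X_k$, that is, $i=0$ or $i\in U_k$. This gives the same condition. Indeed, suppose Assumption~\ref{ass} holds and take the smallest $i$ with $U_k\subset F_i$. If $i\ne0$ and $i\notin U_k$, then $U_k\subset U_i\subset F_{i'}$ for some $i'<i$, a contradiction.
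\end{remark}

\begin{example}
In a \emph{$k$-dependence classifier}, $Y$ is a parent of every feature and every feature has at most $k$ further parents. Assumption~\ref{ass} holds if $k\le1$. It fails for the $2$-dependence classifier with feature graph $X_1\to X_3\leftarrow X_2$. It also fails for the three-node network $Y\to X_2\leftarrow X_1$.
\end{example}

\subsection{A convex class of potentials}
Let $w=(w_k)_{k\in C_0}$ be arbitrary real tables and put $f_w(x,y)=\sum_k w_k(x_{F_k},y)$. The choice $w=\log\theta$ gives $f_\theta$. Expanding \eqref{eq:objective},
\begin{equation}\label{eq:convex}
 \Phi(f)=-\sum_{x,y}n(x,y)f(x,y)+\sum_x n(x)\log Z_f(x)-H .
\end{equation}
Thus $\Phi$ is convex in the un-normalized potential, and adding a function of $x$ to $f$ does not change it. On finite spaces this is the familiar convexity of logistic regression. The corresponding statements for general potentials are in \cite[Lemma 2.7 and Theorem 2.8]{SHT}.

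\begin{lemma}[\cite{Wettig,Roos}]\label{lem:normalize}
Under Assumption~\ref{ass} there is a continuous map $w\mapsto\vartheta(w)\in\Theta$ such that $p_{\vartheta(w)}=p_{f_w}$ and $\vartheta(\log\theta)=\theta$.
\end{lemma}
\begin{proof}
Visit the children in decreasing order. At child $k$, subtract $z(x_{U_k},y)=\log\sum_{x_k}e^{w_k(x_{F_k},y)}$ from $w_k$, and add it to $w_i$ for a fixed $i<k$ with $U_k\subset F_i$. This normalizes $e^{w_k}$ and preserves $f_w$. At the end, normalize $e^{w_0}$ over $y$, which changes $f_w$ by a function of $x$. If $w=\log\theta$, no step changes anything.
\end{proof}

\subsection{Main properties}
The following theorem is the positive half of the dichotomy. Its statement on local minimizers is due to \cite{Wettig,Roos}, and the rest follows by standard arguments.

\begin{theorem}\label{thm:easy}
Let Assumption~\ref{ass} hold. For all state spaces and data, every local minimizer of $R$ is global and every set $\{R<c\}$ is connected. Moreover, $R^*$ can be computed within additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
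\end{theorem}
\begin{proof}
The path $t\mapsto\vartheta((1-t)\log\theta+t\log\theta')$ joins $\theta$ to $\theta'$ continuously, and $R$ is convex along it by \eqref{eq:convex}. This gives the first two claims. The last one is Lemma~\ref{lem:ellipsoid}, because $R^*=\inf_w\Phi(f_w)$.
\end{proof}

For general graphs we work with the set $\N\subset\R^\X$ of potentials of a single class. It consists of the functions
\begin{equation}\label{eq:N}
 \varphi(x)=b(x_{F_0})+\sum_{k\in C}\log\beta_k(x_k\mid x_{U_k}),
\end{equation}
where $b$ is real-valued and the $\beta_k$ are positive conditional distributions. Each $f_\theta(\cdot,y)$ lies in $\N$. Conversely, every family $(\varphi_y)_y\in\N^\Y$ has the form
\begin{equation}\label{eq:gauge}
 \varphi_y(x)=f_\theta(x,y)+h(x_{F_0})
\end{equation}
for some $\theta\in\Theta$, with $h=\log\sum_y e^{b_y}$. The set $\N$ contains the constants and is invariant under adding them.

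Whenever Assumption~\ref{ass} fails, we let $j$ be the smallest uncovered child and put
\[
 U=U_j,\qquad D=\{k\in C:k\ge j\}.
\]
Then $U$ is nonempty and disjoint from $D$. We call the sets $F_i$ with $i\in C_0$, $i<j$, the \emph{early families}. None of them contains $U$ or meets $D$. For $\varphi\in\N$ let $\varphi^-=\log\sum_{x_D}e^{\varphi}$. Let $p^-_\theta(y\mid x)$ be the distribution on $\Y$ proportional to $\sum_{x_D}e^{f_\theta(x,y)}$.

For a set $W$ of features, a \emph{$W$-box} consists of the $2^{|W|}$ configurations obtained by letting each coordinate in $W$ take one of two given values and fixing all other coordinates. An \emph{alternating sum} over the box gives opposite signs to configurations that differ in one coordinate.

\begin{lemma}\label{lem:marginal}
Suppose that Assumption~\ref{ass} fails.
\begin{enumerate}[(i)]
 \item If $W$ is contained in no early family, then for each $\varphi\in\N$ the alternating sum of $\varphi^-$ over any $W$-box vanishes. The same holds for $\log\big(p^-_\theta(y\mid\cdot)/p^-_\theta(0\mid\cdot)\big)$.
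 \item $p^-_\theta(\cdot\mid x)$ is a convex combination of the distributions $p_\theta(\cdot\mid x')$, where $x'$ agrees with $x$ outside $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing out the variables of $D$ in decreasing order gives $\varphi^-=b+\sum_{k\in C,\,k<j}\log\beta_k$. Each term is independent of some coordinate in $W$, so its alternating sum is zero. The log-ratio in (i) is a difference of two such functions. For (ii), use weights proportional to $Z_{f_\theta}(x')$.
\end{proof}

With two classes, we write
\[
 \ell_\theta(x)=f_\theta(x,1)-f_\theta(x,0),\qquad \lambda_k(s\mid u)=\log\frac{\theta_k(s\mid u,1)}{\theta_k(s\mid u,0)} .
\]
The log-odds $\ell_\theta$ is the sum of the terms $\lambda_k(x_k\mid x_{U_k})$ and an arbitrary function of $x_{F_0}$.

\begin{lemma}\label{lem:signs}
A vector occurs as a row $\lambda_k(\cdot\mid u)$ if and only if it is zero or has entries of both signs.
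\end{lemma}
\begin{proof}
A vector $\lambda$ occurs if and only if $\sum_s\beta_s(e^{\lambda_s}-1)=0$ for some positive distribution $\beta$.
\end{proof}

\section{Local maxima and traps}\label{s:landscape}
This section gives the converse to the first two claims of Theorem~\ref{thm:easy}. Since $\Theta$ is not compact, a mode of the conditional likelihood may be attained, or it may only be approached at the boundary. We treat the two notions in turn.

\subsection{Local maxima}
\begin{theorem}\label{thm:local}
Suppose that $G$ violates Assumption~\ref{ass}. Let the state spaces of the features be arbitrary and let $|\Y|\ge|\X|$. Then there is a data set with all counts positive for which $R$ has a local minimizer $\theta\in\Theta$ with $R(\theta)>R^*$.
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. It replaces the log-normalizer in \eqref{eq:convex} by a free variable, so that learning amounts to fitting one translate of $\N$ to one point per class. All classes but one hold the translate in place. The last class is rare and exerts a bounded pull on it, although its loss can be made arbitrarily large. A distant translate fits all classes at bounded cost.

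The next result shows that this cannot happen with few classes.

\begin{theorem}\label{thm:few}
Suppose that $|\X_k|\ge|\Y|$ for every uncovered child $k$. Then, for all data, every local minimizer of $R$ in $\Theta$ is global. In particular this holds for every graph if $|\Y|=2$.
\end{theorem}
\begin{proof}
Let $\theta$ be a local minimizer. Put $g(x,y)=n(x,y)-n(x)p_\theta(y\mid x)$, and let $g_k(x_{F_k},y)$ be the sum of $g$ over the features outside $F_k$. By \eqref{eq:convex}, $-g_k$ is the gradient of $\Phi(f_w)$ in $w_k$ at $w=\log\theta$. By convexity it suffices to show that all $g_k$ vanish. We use induction on $k$.

Normalizing $\theta_0$ over $y$ does not change the classifier. Hence $w_0$ can be varied freely, and $g_0=0$. Now fix $k\in C$ and a parent configuration $u$. The Lagrange conditions read
\begin{equation}\label{eq:lagrange}
 g_k(s,u,y)=\kappa_y\,\theta_k(s\mid u,y),\qquad \kappa_y=\sum_s g_k(s,u,y).
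\end{equation}
If $k$ is covered, then $\kappa_y$ is a partial sum of some $g_i$ with $i<k$, and so $\kappa=0$.

Let $k$ be uncovered and suppose $\kappa\ne0$. Consider the $|\X_k|\times|\Y|$ matrix $K=(\theta_k(s\mid u,y))_{s,y}$. Since $\sum_y g(x,y)=0$, equation \eqref{eq:lagrange} gives $K\kappa=0$. Thus $\operatorname{rank}K<|\Y|\le|\X_k|$, and there is $a\ne0$ with $a^{\mathsf T}K=0$. Define $\theta'$ by multiplying $\theta_k(s\mid u,y)$ by $1+\varepsilon a_s$ for all $s,y$. For small $\varepsilon>0$ we have $\theta'\in\Theta$ and $p_{\theta'}=p_\theta$. Hence $\theta'$ is also a local minimizer, with the same $g$ and $\kappa$. Comparing \eqref{eq:lagrange} at $\theta$ and $\theta'$ gives $\kappa_ya_s=0$ for all $s,y$, a contradiction.
\end{proof}

\subsection{Traps}
\begin{definition}
A \emph{trap} is a connected component $\Gamma$ of a set $\{\theta\in\Theta:R(\theta)<c\}$ such that $\inf_\Gamma R>R^*$.
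\end{definition}

A continuous path along which the conditional likelihood does not decrease cannot leave a trap. The proof of Theorem~\ref{thm:local} shows that the local minimizer constructed there lies in a trap, so it is not merely a point on a plateau. By Theorem~\ref{thm:few}, suboptimal modes with two classes can only be approached at the boundary of $\Theta$. The following theorem, proved in Appendix~\ref{app:landscape}, shows that traps exist for all state spaces.

\begin{theorem}\label{thm:trap}
Suppose that $G$ violates Assumption~\ref{ass}. Then for every choice of state spaces there is a data set for which $R$ has a trap.
\end{theorem}

\section{Computational complexity for complete data}\label{s:complexity}
The results above concern local search. We now exclude all polynomial-time methods, unless $\mathrm P=\mathrm{NP}$. First the graph grows and the state spaces are fixed, and then the roles are reversed.

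\subsection{Binary variables}
We use H{\aa}stad's theorem \cite{Hastad} in the following form. For CNF formulas with three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses.

\begin{theorem}\label{thm:binary}
Given a $2$-dependence classifier with binary variables and a complete data set of size $n$, it is NP-hard to distinguish $R^*=0$ from $R^*\ge n/66000$.
\end{theorem}
\begin{proof}
For each Boolean variable $i$, introduce a block of three features $A_i,B_i,S_i$. All are children of $Y$, and the only further arcs are $A_i\to S_i\leftarrow B_i$. The block state $(1,1,s)$ encodes the literal ``variable $i$ equals $s$''.

Each clause has $16$ \emph{anchor} configurations. One is the zero configuration. In the other $15$, one of the three blocks of the clause is in one of the states
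\[
 001,\quad 100,\quad 101,\quad 010,\quad 011,
\]
and all other blocks are zero. For each clause we include each of its anchors once with each label. We also include one example with label $1$, in which the three blocks encode the literals of the clause and all other blocks are zero. This gives $33$ examples per clause. An anchor pair at $x$ contributes $2\log\cosh(\ell_\theta(x)/2)$ to $R$, and a clause example at $x$ contributes $\log(1+e^{-\ell_\theta(x)})$. Write $\lambda_i(s\mid ab)$ for the log-ratios of $S_i$.

\textbf{Step 1: Satisfiable formulas.} Fix a satisfying assignment and $t>0$. By Lemma~\ref{lem:signs} we can set $\lambda_i(s\mid11)=3t$ for the assigned value $s$, and $-t$ for the other value. Let all remaining distributions be uniform. Then $\ell_\theta=0$ at all anchors and $\ell_\theta\ge t$ at all clause examples. Letting $t\to\infty$ gives $R^*=0$.

\textbf{Step 2: Unsatisfiable formulas.} Fix $\theta$. By Lemma~\ref{lem:signs} there is an assignment under which every false literal has $\lambda_i(s\mid11)\le0$. Consider a violated clause, and suppose that $|\ell_\theta|\le\delta$ at its anchors. For a block $i$ of the clause, let $h_i(abs)$ be the change in $\ell_\theta$ when that block moves from $000$ to $abs$. The terms of $A_i$ and $B_i$ cancel in $h_i(11s)-h_i(100)-h_i(010)$, so
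\[
 h_i(11s)=h_i(100)+h_i(010)+\lambda_i(s\mid11)-\lambda_i(0\mid10)-\lambda_i(0\mid01)+\lambda_i(0\mid00).
\]
The first two terms are at most $2\delta$ each. For $u\in\{00,10,01\}$, Lemma~\ref{lem:signs} gives
\[
 |\lambda_i(0\mid u)|\le|\lambda_i(1\mid u)-\lambda_i(0\mid u)|\le2\delta,
\]
since the middle expression is a difference of $\ell_\theta$ at two anchors. Hence $h_i(11s)\le10\delta$ for each literal of the clause, and $\ell_\theta\le31\delta$ at the clause example.

Take $\delta=1/7$. It follows that every violated clause contributes at least
\[
 \min\left\{2\log\cosh(1/14),\ \log(1+e^{-31/7})\right\}>1/200 .
\]
If a tenth of the $n/33$ clauses are violated, then $R(\theta)\ge n/66000$.
\end{proof}

Together with Theorem~\ref{thm:easy}, this places the threshold for $k$-dependence classifiers between $k=1$ and $k=2$.

\subsection{Fixed graphs}
\begin{theorem}\label{thm:fixed}
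Fix a graph $G$ that violates Assumption~\ref{ass}. Given state spaces and a complete data set, it is NP-hard to approximate $R^*$ within any constant factor. This holds even if $R^*\ge\log2$ and all but two features are binary. In particular, approximation within additive error $1/4$ is NP-hard.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Combining Theorems~\ref{thm:easy}, \ref{thm:local}, \ref{thm:trap} and \ref{thm:fixed} yields the dichotomy.

\begin{corollary}
For a graph $G$ with a class node, the following are equivalent.
\begin{enumerate}[(a)]
 \item $G$ satisfies Assumption~\ref{ass}.
 \item For all state spaces and data, every local maximum of the conditional likelihood is global.
 \item For some choice of state spaces, or equivalently for every choice, no data set has a trap.
\end{enumerate}
If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to the following.
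\begin{enumerate}
 \item[(d)] Given state spaces, complete data and $\varepsilon>0$, the optimal conditional log-likelihood for $G$ can be computed within $\varepsilon$ in polynomial time.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{s:conclusions}
The condition of Wettig et al.\ was known to be sufficient for removing the normalization constraints of a Bayesian network classifier. We have shown that without it there are non-global local maxima, ascent paths can be trapped, and optimization on complete data is NP-hard. The un-normalized model on the same families contains the network classifier and can always be fitted in polynomial time. The difficulty therefore comes entirely from requiring normalized tables.

Our results are worst-case statements about the data, and we have not optimized the gap in Theorem~\ref{thm:binary}. For a given graph and given features, we have not determined the smallest number of classes at which a non-global local maximum is attained in $\Theta$. Theorems~\ref{thm:local} and~\ref{thm:few} bound it from both sides.

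\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:ellipsoid}
For every graph, $\inf_w\Phi(f_w)$ can be computed within $\varepsilon\in(0,1)$ in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{lemma}
\begin{proof}
We have $L(w):=\Phi(f_w)+H=\sum_{i=1}^n\log\sum_y e^{\langle a_{iy},w\rangle}$. Here the vectors $a_{iy}$ have entries in $\{0,\pm1\}$, and $a_{iy}=0$ for the label $y$ of example $i$. Choose $w$ with $L(w)\le\min\{L(0),\inf L+\varepsilon\}$. All terms of $L$ are nonnegative, so $\langle a_{iy},w\rangle\le n\log|\Y|$.

Let $b_{iy}$ be $\max\{\langle a_{iy},w\rangle,-\log(n|\Y|/\varepsilon)\}$, rounded up to a multiple of $1/\lceil n/\varepsilon\rceil$. Every solution of the inequalities $\langle a_{iy},w'\rangle\le b_{iy}$ satisfies $L(w')\le L(w)+2\varepsilon$. The system is feasible and has polynomial encoding length, so it has a solution of polynomial encoding length \cite[Chapter 10]{Schrijver}. It therefore suffices to minimize the convex function $L$ over a cube whose side has polynomially many bits. The ellipsoid method does this within $\varepsilon$ in polynomial time \cite[Section 4.3]{GLS}. Rescaling $\varepsilon$ finishes the proof.
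\end{proof}

The next lemma says that finitely many points determine a translate of $\N$ locally, up to translations that preserve $\N$.

\begin{lemma}\label{lem:pin}
Let $r\ge|\X|-1$. There are a linear subspace $V\subset\R^\X$, a radius $\rho>0$ and points $t_1,\dots,t_r\in\N$ with all $e^{t_y(x)}$ rational, such that
\begin{enumerate}[(i)]
 \item $\N+v=\N$ for all $v\in V$;
 \item no $c\in V^\perp$ with $0<\norm c_\infty\le\rho$ satisfies $t_y-c\in\N$ for all $y=1,\dots,r$.
\end{enumerate}
Moreover, $\N$ is closed.
\end{lemma}
\begin{proof}
The parametrization $\sigma:(b,\beta)\mapsto\varphi$ in \eqref{eq:N} has a smooth left inverse $\pi$ defined on all of $\R^\X$. To obtain $\beta_k$, sum $e^\varphi$ over the children larger than $k$, set the remaining coordinates outside $F_k$ to zero, and normalize over $x_k$. To obtain $e^b$, sum over all children and set the remaining coordinates outside $F_0$ to zero. Hence $\sigma$ is an embedding, and $\N=\{\varphi:\sigma(\pi(\varphi))=\varphi\}$ is a closed smooth submanifold.

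Let $V$ be the intersection of all tangent spaces $T_\varphi\N$. For $v\in V$ the constant vector field $v$ is tangent to the closed submanifold $\N$, so its flow preserves $\N$. This is (i).

Starting from $\R^\X$, intersect with tangent spaces one at a time, lowering the dimension at each step until $V$ is reached. As $V$ contains the constants, at most $|\X|-1$ steps are needed. Repeating points if necessary, we obtain $t_1,\dots,t_r$ with $\bigcap_yT_{t_y}\N=V$. Under small perturbations of the points in $\N$, the dimension of this intersection cannot increase, and it still contains $V$. So we may take $e^b$ and $\beta$ rational at each point.

If (ii) failed for every $\rho$, there would be nonzero $c_i\to0$ in $V^\perp$ with $t_y-c_i\in\N$ for all $y$. A limit point of $c_i/\norm{c_i}_\infty$ would be a nonzero vector in $V^\perp$ that is tangent to $\N$ at every $t_y$. This is impossible.
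\end{proof}

\section{Proofs for local maxima and traps}\label{app:landscape}
We write $\one$ for the configuration of a set of features in which all equal $1$, and $\ind$ for indicator functions.

\subsection*{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Let $\Y=\{0,\dots,r\}$ and take $V,\rho,t_1,\dots,t_r$ from Lemma~\ref{lem:pin}.

\textbf{Step 1: The data.} Let $\nu>0$ be rational and let $T\ge1$ be an integer. Both are chosen below. Put $E=\{x:x_U=\one,\ x_j\ne0\}$ and
\[
 m(x)=\begin{cases}1,&x_U=\one,\\ T,&x_U\ne\one,\end{cases}\qquad
 t_0=\log(\nu/T)+(\log T)\,\ind_E,\qquad n(x,y)=m(x)e^{t_y(x)} .
\]
These counts are positive rationals. Clearing denominators multiplies $R$ by a constant, so we may use them as they are. We have $n(x,0)\le\nu$, with equality if $x_U\ne\one$ or $x\in E$.

\textbf{Step 2: A free normalizer.} We apply the multinomial-Poisson transformation \cite{Baker}. Let $\psi(s)=e^s-1-s\ge0$. For $c\in\R^\X$ and a potential $\varphi=(\varphi_y)_y$, define
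\[
 J(c,\varphi)=\sum_{x,y}n(x,y)\,\psi\big(c(x)+\varphi_y(x)-t_y(x)\big).
\]
This is strictly convex in $c$, with minimizer given by $e^{c(x)}=n(x)/(m(x)Z_\varphi(x))$. Substituting and comparing with \eqref{eq:convex} shows that $\min_cJ(c,\varphi)-\Phi(\varphi)$ does not depend on $\varphi$. Both terms vanish at $\varphi=(t_y)_y$, so
\begin{equation}\label{eq:poisson}
 \min_cJ(c,\varphi)=\Phi(\varphi).
\end{equation}

Let $A_T(c)$ be the minimum of the terms of $J$ with $y\ge1$ over $\varphi_1,\dots,\varphi_r\in\N$. Let $B_T(c)$ be the minimum of the terms with $y=0$ over $\varphi_0\in\N$. The set $\N$ is closed and $J$ is coercive in $\varphi$, locally uniformly in $c$. Hence both minima are attained and continuous in $c$. By Lemma~\ref{lem:pin}(i), they depend only on the orthogonal projection $\Pi c$ of $c$ onto $V^\perp$.

\textbf{Step 3: A local minimizer for every $T$.} We have $A_T(0)=0$ and $A_T\ge A_1$. By Lemma~\ref{lem:pin}(ii) and compactness, there is $a>0$ such that $A_1\ge a$ on the sphere
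\[
 \Sigma=\{c\in V^\perp:\norm c_\infty=\rho\}.
\]
The number $a$ depends on neither $\nu$ nor $T$.

Put $n_0=\sum_xn(x,0)\le\nu|\X|$. Minimizing first over a constant added to $\varphi_0$ gives
\[
 B_T(c)=\min_{\varphi_0\in\N}\Big[n_0\log\sum_xm(x)e^{c(x)+\varphi_0(x)}-\sum_xn(x,0)\big(c(x)+\varphi_0(x)\big)\Big]+\text{const},
\]
where the constant does not depend on $c$. Thus $B_T$ is $2\nu|\X|$-Lipschitz in the supremum norm. Fix $\nu$ with $2\nu|\X|\rho\le a/2$. Then, for every $T$,
\begin{equation}\label{eq:barrier}
 A_T+B_T\ge(A_T+B_T)(0)+a/2\quad\text{on }\Sigma .
\end{equation}

The minimum of $A_T+B_T$ over the closed ball of radius $\rho$ in $V^\perp$ is therefore attained at some $c_T$ with $\norm{c_T}_\infty<\rho$. Let $\varphi^T\in\N^\Y$ attain the inner minima at $c_T$. Then $(c_T,\varphi^T)$ minimizes $J$ over $O\times\N^\Y$, where $O=\{c:\norm{\Pi c}_\infty<\rho\}$ is open.

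Write $\varphi^T=f_{\theta_T}+h$ as in \eqref{eq:gauge}. For $\theta\in\Theta$ let $c(\theta)$ be the minimizer of $J(\cdot,f_\theta+h)$. It is continuous in $\theta$, and $c(\theta_T)=c_T$ by convexity. By \eqref{eq:poisson},
\[
 R(\theta)\ge(A_T+B_T)(\Pi c(\theta)),\quad\text{with equality at }\theta=\theta_T .
\]
So $\theta_T$ minimizes $R$ on the open set $\{\theta:c(\theta)\in O\}$. By \eqref{eq:barrier}, the component of $\theta_T$ in $\{R<R(\theta_T)+a/2\}$ stays inside this set. Finally,
\begin{equation}\label{eq:value}
 R(\theta_T)\ge B_T(c_T)\ge B_T(0)-a/2 .
\end{equation}

\textbf{Step 4: Its value diverges.} Suppose that $B_T(0)$ stays bounded along a sequence $T\to\infty$, and let $\varphi_0\in\N$ attain it. Then $\varphi_0-t_0=O(1)$ wherever $n(x,0)=\nu$. Hence $\varphi_0+\log T$ is $O(1)$ on $\{x_U\ne\one\}$, and it is $\log T+O(1)$ on $E$. Since $j\in D$ and $U\cap D=\emptyset$, summing over $x_D$ gives
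\[
 \varphi_0^-+\log T=O(1)\ \text{ if }x_U\ne\one,\qquad \varphi_0^-+\log T\ge\log T-O(1)\ \text{ if }x_U=\one .
\]
The alternating sum of $\varphi_0^-$ over a $U$-box with values $\{0,1\}^U$ is then unbounded. This contradicts Lemma~\ref{lem:marginal}(i). By \eqref{eq:value}, $R(\theta_T)\to\infty$.

\textbf{Step 5: The optimal value stays bounded.} Take $c=(\log T)\ind_E$ and $\varphi_0\equiv\log(\nu/T)$. Then the terms of $J$ with $y=0$ vanish. For $y\ge1$, obtain $\varphi_y$ from $t_y$ by replacing $\beta_j(\cdot\mid\one)$ with the distribution proportional to $1$ at $s=0$ and to $1/T$ at each $s\ne0$. Then $c+\varphi_y-t_y$ vanishes on $\{x_U\ne\one\}$. On $\{x_U=\one\}$ it is bounded uniformly in $T$, and the counts $n(x,y)$ there do not depend on $T$. By \eqref{eq:poisson} and \eqref{eq:gauge}, $R^*=O(1)$.

For large $T$ we conclude that $R(\theta_T)>R^*$. The component in Step~3 is then a trap.
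\end{proof}

\subsection*{Proof of Theorem~\ref{thm:trap}}
We use the theorem of Bunt and Motzkin \cite[Section 1.2]{Schneider}: a nonempty closed subset of a Euclidean space is convex if every point has a unique nearest point in it.

\begin{proof}
In Steps 1--3 let $|\Y|=2$, and put $\M=\{\ell_\theta:\theta\in\Theta\}\subset\R^\X$.

\textbf{Step 1: Non-convexity.} By Lemma~\ref{lem:signs}, $\M$ is a cone. The closure of the set of possible rows is $\{\lambda:\min\lambda\le0\le\max\lambda\}$, a finite union of polyhedral cones. Linear images of polyhedral cones are polyhedral, hence closed. So $\overline\M$ is obtained by allowing all rows in this closure, and it is a finite union of closed convex sets.

For each $s\in\X_j$, the function $\ind\{x_U=\one,\ x_j=s\}$ lies in $\overline\M$. The average of these functions is $\ell=\ind\{x_U=\one\}/|\X_j|$. Suppose that $\ell_\theta\to\ell$ along a sequence. Since $\ell$ does not depend on $x_D$, Lemma~\ref{lem:marginal}(ii) shows that the log-odds of $p_\theta^-$ also converge to $\ell$. But $\ell$ has a nonzero alternating sum over a $U$-box, contrary to Lemma~\ref{lem:marginal}(i). Hence $\overline\M$ is not convex.

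\textbf{Step 2: A quadratic objective.} Some $g\in\R^\X$ thus has two nearest points $\ell_1\ne\ell_2$ in $\overline\M$. It has only finitely many nearest points, at most one in each convex piece. Let $K$ be a closed ball around $\ell_2$, of radius less than $\norm{\ell_1-\ell_2}_2$, that contains no other nearest point. Put
\[
 g'=g+\eta(\ell_1-\ell_2),\qquad Q(\ell)=\norm\ell_2^2-2\langle g',\ell\rangle .
\]
For small $\eta>0$ we have
\begin{equation}\label{eq:two}
 \min_{\partial K\cap\overline\M}Q>Q(\ell_2),\qquad \min_{K\cap\overline\M}Q>Q(\ell_1).
\end{equation}
The first inequality holds at $\eta=0$ and persists by compactness. The second holds because $Q(\ell)-Q(\ell_1)\ge2\eta\langle\ell_1-\ell_2,\ell_1-\ell\rangle>0$ on $K\cap\overline\M$. Both are strict. Keeping $K$ fixed, we may therefore take $g'$ rational and move $\ell_1,\ell_2$ into $\M$, with $\ell_2$ in the interior of $K$.

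\textbf{Step 3: The data.} For small rational $\varepsilon>0$, let $n(x,1)=\frac12+\frac\varepsilon4g'(x)$ and $n(x,0)=1-n(x,1)$. As before, denominators can be cleared. At log-odds $\varepsilon\ell$ the negative conditional log-likelihood is
\[
 \sum_x\Big[\log(1+e^{\varepsilon\ell(x)})-\varepsilon\, n(x,1)\ell(x)\Big]=|\X|\log2+\frac{\varepsilon^2}8Q(\ell)+O(\varepsilon^4),
\]
uniformly for $\ell\in K\cup\{\ell_1\}$. For small $\varepsilon$, the inequalities \eqref{eq:two} therefore hold with this function in place of $Q$.

Choose $\theta^1,\theta^2\in\Theta$ with log-odds $\varepsilon\ell_1,\varepsilon\ell_2$. By the first inequality, there is $c>R(\theta^2)$ such that $R(\theta)\ge c$ whenever $\ell_\theta\in\varepsilon\,\partial K$. The component $\Gamma$ of $\theta^2$ in $\{R<c\}$ thus has all its log-odds in $\varepsilon K$. By the second inequality, $\inf_\Gamma R>R(\theta^1)$. So $\Gamma$ is a trap.

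\textbf{Step 4: More classes.} Use the same data, and write $R_2$ for the objective with two classes. Restricting the tables to the classes $0,1$ and renormalizing $\theta_0$ defines a continuous map $\pi$ with $R\ge R_2\circ\pi$. Every two-class parameter has preimages on which the difference is arbitrarily small, obtained by giving the other classes small probability in $\theta_0$. Hence $R^*=\inf R_2$, and $\theta^2$ has a preimage in $\{R<c\}$. The component of this preimage is mapped into $\Gamma$ by $\pi$, so it is a trap.
\end{proof}

\section{Proof for fixed graphs}\label{app:fixed}
In the hitting set problem we are given nonempty subsets of $\{1,\dots,m\}$, with $m\ge2$, and seek the least size $\tau$ of a set meeting all of them. This is a reformulation of set cover, and approximating $\tau$ within any constant factor is NP-hard \cite{BGLR}. Encoding set cover by hard and soft linear inequalities is a known device, see \cite{ABSS}. Here the inequalities are imposed through Lemma~\ref{lem:marginal}(ii).

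\subsection*{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
We construct in polynomial time a data set with
\begin{equation}\label{eq:sandwich}
 \tau\log m\le R^*\le9\cdot2^d\,\tau\log m .
\end{equation}
Since $d$ is fixed and $\tau\ge1$, this proves the theorem.

\textbf{Step 1: The data.} Let $W\subset U$ be inclusion-minimal among the subsets of $U$ contained in no early family. It is nonempty. Pick $a\in W$ and put $W'=W\setminus\{a\}$, so that $W'$ is contained in an early family. Set
\[
 B=16m^2,\qquad \gamma=\frac1{33m^3},\qquad \eta=2^{-d-3}\gamma .
\]
Let $\Y=\{0,\dots,m\}$ and $|\X_j|=2m$. All features other than $X_a$ and $X_j$ are binary.

We call the states of $X_a$ \emph{tests}. Each test has a list of $2m$ distributions on $\Y$, indexed by $\X_j$. With $\delta_y$ denoting a point mass, the lists are as follows.
\begin{itemize}
 \item The test $\star$ lists $\gamma\delta_0+(1-\gamma)\delta_y$ for $y\in\Y$. Their convex hull is $\{q:q(0)\ge\gamma\}$.
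 \item For each set $S$ of the instance, the test $S$ lists $\delta_y$ for $y\ne0$ and $(\delta_0+B\delta_e)/(1+B)$ for $e\in S$. Their convex hull is $\{q:\sum_{e\in S}q(e)\ge Bq(0)\}$.
 \item For each element $e$, the test $e$ lists $\delta_y$ for $y\ne e$. Its entry $\delta_0$ is called \emph{light}.
\end{itemize}
All other entries are \emph{heavy}. The lists are filled up to length $2m$ by repeating heavy entries.

If $x_{W'}=\one$, which is always the case when $W'$ is empty, let $\hat p(\cdot\mid x)$ be entry $x_j$ of test $x_a$. We call $x$ light or heavy according to that entry. If $x_{W'}\ne\one$, then $x$ is heavy and $\hat p(\cdot\mid x)$ is uniform. Put $n(x)=1$ for light $x$ and $n(x)=T$ for heavy $x$. Here $T$ is the least multiple of $(m+1)(1+B)/\gamma$ that is at least $2m^2/\eta^2$. All counts are integers, and the data and the tables have polynomial size.

\textbf{Step 2: The upper bound.} Let $I$ be a hitting set of size $\tau$. Put $z_0=1$, $z_e=2B$ for $e\in I$, and $z_e=1/m$ for the other elements. Let $q$ be the distribution proportional to $z$. Then $q$ is positive, $q(0)\ge1/(1+32m^3)>\gamma$, and $\sum_{e\in S}q(e)>Bq(0)$ for every $S$. So $q$ is in the relative interior of the hulls of the tests $\star$ and $S$.

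In each test $e$, replace the light entry by $(\delta_0+z_e\delta_e)/(1+z_e)$. After this change, the entries $P_{r,s}$ of every test $r$ satisfy $q=\sum_s\alpha_{r,s}P_{r,s}$ for some strictly positive distribution $\alpha_r$.

Deleting the arcs from $Y$ to $D$ leaves a graph that satisfies Assumption~\ref{ass}. Apply Lemma~\ref{lem:normalize} to this graph and the potential $\ind\{x_{W'}=\one\}\log q(y)$. This gives tables $\theta_k$, $k<j$, for which $p_\theta^-(\cdot\mid x)$ equals $q$ if $x_{W'}=\one$ and is uniform otherwise. For $x_{W'}=\one$ and $x_a=r$, set
\[
 \theta_j(s\mid x_U,y)=\alpha_{r,s}P_{r,s}(y)/q(y).
\]
Let all remaining distributions in the tables of $D$ be uniform.

The resulting classifier predicts $P_{x_a,x_j}$ if $x_{W'}=\one$, and the uniform distribution otherwise. Only light configurations contribute to $R$, and each test $e$ has at most $2^d$ of them. The table $\theta_j$ may contain zeros, but all normalizers $Z_{f_\theta}(x)$ are positive, so this value of $R$ is a limit of values on $\Theta$. Hence
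\[
 R^*\le2^d\sum_{e=1}^m\log(1+z_e)\le2^d\big(\tau\log(1+32m^2)+1\big)\le9\cdot2^d\,\tau\log m .
\]

\textbf{Step 3: All tests share almost the same odds.} Fix $\theta\in\Theta$. For the lower bound we may assume $R(\theta)\le m^2$, since $\tau\log m\le m^2$. Pinsker's inequality then gives
\begin{equation}\label{eq:heavy}
 \norm{p_\theta(\cdot\mid x)-\hat p(\cdot\mid x)}_1\le\sqrt{2m^2/T}\le\eta\quad\text{for every heavy }x .
\end{equation}
Set all features outside $W\cup D$ to zero. Let $q_{r,v}=p^-_\theta(\cdot\mid x)$ for $x_a=r$ and $x_{W'}=v$, and write $q_r=q_{r,\one}$.

For $v\ne\one$, Lemma~\ref{lem:marginal}(ii) and \eqref{eq:heavy} show that $q_{r,v}$ is within $\eta$ of the uniform distribution. Since $(m+1)\eta\le1/2$, this gives $|\log(q_{r,v}(y)/q_{r,v}(0))|\le4(m+1)\eta$. For $r\ne\star$, apply Lemma~\ref{lem:marginal}(i) to the $W$-box with $x_a\in\{r,\star\}$. It has at most $2^d$ points, so
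\begin{equation}\label{eq:odds}
 \left|\log\frac{q_r(y)}{q_r(0)}-\log\frac{q_\star(y)}{q_\star(0)}\right|\le2^{d+2}(m+1)\eta\le\log2 .
\end{equation}
By Lemma~\ref{lem:marginal}(ii) and \eqref{eq:heavy}, $q_\star(0)\ge\gamma-\eta\ge\gamma/2$. Summing the odds in \eqref{eq:odds} over $y$ gives $1/q_r(0)\le2/q_\star(0)$. Thus
\begin{equation}\label{eq:floor}
 q_r(0)\ge\gamma/4\ge2\eta\quad\text{for every test }r .
\end{equation}

\textbf{Step 4: The lower bound.} Put $z_e=q_\star(e)/q_\star(0)$ and $I=\{e:z_e\ge4m\}$. For a test $S$, Lemma~\ref{lem:marginal}(ii), \eqref{eq:heavy} and \eqref{eq:floor} give
\[
 \sum_{e\in S}q_S(e)\ge Bq_S(0)-B\eta\ge Bq_S(0)/2 .
\]
By \eqref{eq:odds}, $\sum_{e\in S}z_e\ge B/4=4m^2$. Hence $I$ meets $S$, and so $|I|\ge\tau$.

Let $e\in I$, and let $\kappa$ be the smallest value of $p_\theta(0\mid x)$ over the light configurations of test $e$. These configurations satisfy $p_\theta(e\mid x)\le1\le p_\theta(0\mid x)/\kappa$. The heavy configurations with $x_a=e$ and $x_{W'}=\one$ satisfy $p_\theta(e\mid x)\le\eta$ by \eqref{eq:heavy}. Lemma~\ref{lem:marginal}(ii) therefore gives $q_e(e)\le\eta+q_e(0)/\kappa$. With \eqref{eq:odds} and \eqref{eq:floor},
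\[
 2m\le\frac{q_e(e)}{q_e(0)}\le\frac12+\frac1\kappa .
\]
So $\kappa\le1/m$, and a light configuration of test $e$ contributes $\log(1/\kappa)\ge\log m$ to $R(\theta)$. Summing over $e\in I$ gives $R(\theta)\ge\tau\log m$, which completes \eqref{eq:sandwich}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, \emph{J. Comput. System Sci.} 54 (1997), 317--331.
\bibitem{Baker} S.~G.~Baker, The multinomial-Poisson transformation, \emph{The Statistician} 43 (1994), 495--504.
\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund and A.~Russell, Efficient probabilistically checkable proofs and applications to approximation, \emph{Proc. STOC}, 1993.
\bibitem{FGG} N.~Friedman, D.~Geiger and M.~Goldszmidt, Bayesian network classifiers, \emph{Machine Learning} 29 (1997), 131--163.
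\bibitem{GSSZ} R.~Greiner, X.~Su, B.~Shen and W.~Zhou, Structural extension to logistic regression: discriminative parameter learning of belief net classifiers, \emph{Machine Learning} 59 (2005), 297--322.
\bibitem{GZ} R.~Greiner and W.~Zhou, Structural extension to logistic regression: discriminative parameter learning of belief net classifiers, \emph{Proc. AAAI}, 2002.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{Guo} Y.~Guo, D.~Wilkinson and D.~Schuurmans, Maximum margin Bayesian networks, \emph{Proc. UAI}, 2005.
\bibitem{Hastad} J.~H{\aa}stad, Some optimal inapproximability results, \emph{J. ACM} 48 (2001), 798--859.
\bibitem{LZ} C.~X.~Ling and H.~Zhang, The representational power of discrete Bayesian networks, \emph{J. Mach. Learn. Res.} 3 (2002), 709--721.
\bibitem{PB} F.~Pernkopf and J.~Bilmes, Discriminative versus generative parameter and structure learning of Bayesian network classifiers, \emph{Proc. ICML}, 2005.
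\bibitem{Roos} T.~Roos, H.~Wettig, P.~Gr\"unwald, P.~Myllym\"aki and H.~Tirri, On discriminative Bayesian network classifiers and logistic regression, \emph{Machine Learning} 59 (2005), 267--296.
\bibitem{Sahami} M.~Sahami, Learning limited dependence Bayesian classifiers, \emph{Proc. KDD}, 1996.
\bibitem{SHT} F.~Schneider, T.~Helin and L.~Taghizadeh, A convex approximation framework for neural likelihood-based Bayesian inverse problems, arXiv:2607.06252, 2026.
\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{Varando} G.~Varando, C.~Bielza and P.~Larra\~naga, Decision boundary for discrete Bayesian network classifiers, \emph{J. Mach. Learn. Res.} 16 (2015), 2725--2749.
\bibitem{Wettig} H.~Wettig, P.~Gr\"unwald, T.~Roos, P.~Myllym\"aki and H.~Tirri, When discriminative learning of Bayesian network parameters is easy, \emph{Proc. IJCAI}, 2003.
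\bibitem{Zaidi} N.~A.~Zaidi, G.~I.~Webb, M.~J.~Carman, F.~Petitjean, W.~Buntine, M.~Hynes and H.~De~Sterck, Efficient parameter learning of Bayesian network classifiers, \emph{Machine Learning} 106 (2017), 1289--1329.
\end{thebibliography}

\end{document}
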